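# A note on the direct multiplier bootstrap for empirical copulas in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The direct multiplier bootstrap is known to be consistent for the empirical copula process when the dimension $d$ is fixed and the copula has continuous partial derivatives. We let $d$ grow with the sample size $n$ and drop the smoothness assumption. We consider maxima of Kolmogorov–Smirnov or $L^2$ distances over margins of a fixed order, and nonnegative multipliers with a finite fourth moment and standard deviation equal to their mean. The expected Wasserstein error of the bootstrap is then $O\{(\log^3(nd)/n)^{1/4}\}$, uniformly over all copulas. For the Kolmogorov–Smirnov statistic over all pairs, no procedure has a better worst-case rate in the bounded Lipschitz distance once $d$ exceeds a fixed power of $n$. For this statistic $\log d=o(n^{1/3})$ is therefore necessary and sufficient for uniform consistency. Under a nondegeneracy condition on the bivariate margins and $\log d=o(n^{1/7})$, its bootstrap critical values have exact asymptotic level.

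## 1 Introduction

Inference for a copula $C$ usually rests on the process $\alpha_n=\sqrt n(C_n-C)$, where $C_n$ is the empirical copula. The law of this process depends on $C$ and has to be estimated. Fermanian, Radulović and Wegkamp (2004) did this by resampling, and Rémillard and Scaillet (2009) by multipliers combined with estimated derivatives of $C$. Bücher and Dette (2010) introduced the direct multiplier bootstrap, which needs no such estimates. Their Theorem 2.6 gives its consistency for bivariate copulas with continuous partial derivatives on the closed unit square.

In fixed dimension the assumption was weakened by Segers (2012) and Bücher and Volgushev (2013). Bücher, Segers and Volgushev (2014) used a weaker topology to treat derivatives that are continuous almost everywhere. Radulović, Wegkamp and Zhao (2017) covered integrals of smooth functions for arbitrary copulas.

The closest work in growing dimension is Bücher and Pakzad (2024). Under conditions on second derivatives they linearize all margins of a fixed order of $\alpha_n$ when $\log d=o(n^{1/3})$, and they derive bootstrap tests based on pairwise association measures. Bücher, Choi, Effertz and Volgushev (2026) treat tail dependence functions in high dimensions, using a bootstrap with estimated derivatives.

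This note has three aims. First, we bound the error of the direct multiplier bootstrap for statistics of maximum type, for every copula and every dimension. For margins of a fixed order the bound tends to zero if $\log d=o(n^{1/3})$, provided that the multipliers have a fourth moment and standard deviation equal to their mean. Second, we show that for the Kolmogorov–Smirnov statistic over all pairs no method is uniformly consistent in a larger range. Third, we prove that the critical values for this statistic are asymptotically exact if $\log d=o(n^{1/7})$ and the bivariate margins are nondegenerate. None of these results assumes that partial derivatives are continuous.

The proofs do not linearize the copula. After a random change of argument, $\alpha_n$ and its bootstrap version are close to the same nonlinear transform of an empirical process. We compare these transforms using the smooth maximum of Chernozhukov, Chetverikov and Kato (2013) and the symmetry argument for exchangeable pairs of Fang and Koike (2022) [for the corresponding rate for sample means see Chernozhukov, Chetverikov, Kato and Koike (2022)]. The transform is not convex, so the anti-concentration inequality of Nazarov (2003) does not apply. We replace it by a porosity argument along an Ornstein–Uhlenbeck process.

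Section 2 contains the definitions and the upper bound. The lower bound is proved in Section 3, and critical values are studied in Section 4.

## 2 The empirical copula process and its bootstrap approximations

Let $X_1,\dots,X_n$ be independent identically distributed vectors in $\mathbb R^d$ with continuous margins and copula $C$. Empirical copulas depend only on ranks, so we assume that $X_i\sim C$. Distribution functions are identified with their measures.

Fix $k\ge2$ and a nonempty family $\mathcal I$ of $k$-element subsets of $\{1,\dots,d\}$. A subscript $I\in\mathcal I$ denotes the corresponding margin and is often omitted. Processes are indexed by $(I,u)\in\mathcal I\times[0,1]^k$, and $\|\cdot\|$ is the supremum norm on this set. For a process $z$ we put
$$\dot z(v)=\big(z(v_1,1,\dots,1),\dots,z(1,\dots,1,v_k)\big).$$

Let $\xi_1,\dots,\xi_n$ be independent identically distributed nonnegative multipliers, independent of the data, with mean $\mu$ and variance $\tau^2\in(0,\infty)$. Put $\lambda=\tau/\mu$. Let $F_n$ be the empirical distribution and $F_n^*=\sum_i\xi_i\delta_{X_i}/\sum_i\xi_i$, with $F_n^*=F_n$ if all multipliers vanish. Write
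$$G_n(v)=(F_{nj}(v_j))_{j\in I},\qquad Q_n(u)=(F_{nj}^-(u_j))_{j\in I},$$
where $H^-(u)=\inf\{t\in[0,1]:H(t)\ge u\}$, and define $G_n^*,Q_n^*$ from $F_n^*$ in the same way. Then $C_n=F_n\circ Q_n$, and
$$\alpha_n=\sqrt n\,(C_n-C),\qquad \alpha_n^{dm}=\lambda^{-1}\sqrt n\,(F_n^*\circ Q_n^*-C_n).$$
The resampling process $\alpha_n^{res}$ is obtained by taking $\lambda=1$ and letting $F_n^*$ be the empirical distribution of $n$ independent draws from $F_n$.

Let $\mathbb B_C$ be a $C$-Brownian bridge. The known result in fixed dimension is the following [see Bücher and Dette (2010), Segers (2012), and Bücher and Volgushev (2013)].

**Theorem 2.1.** *Let $d=k$ and $C$ be fixed, and let each $\partial_jC$ exist and be continuous on $\{0<u_j<1\}$. Then $\alpha_n$ converges weakly to $\mathbb G_C=\mathbb B_C-\nabla C\cdot\dot{\mathbb B}_C$. If $\int_0^\infty\sqrt{P(\xi_1>x)}\,dx<\infty$, then $\alpha_n^{dm}$ converges weakly to $\mathbb G_C$, conditionally on the data in probability.*

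For general copulas or growing $d$ there need not be a limit, so we compare laws of statistics directly. Let $\mathcal S$ be the class of all functionals
$$\Phi(z)=\max_{I\in\mathcal I}\sup_u\varphi_I(u,z_I(u)),\qquad |\varphi_I(u,x)-\varphi_I(v,y)|\le(1+|x|)|u-v|_\infty+|x-y|.$$
Up to scaling, it contains the one- and two-sided Kolmogorov–Smirnov statistics with Lipschitz weights and Lipschitz boundaries. It does not contain evaluation at a fixed point. We also consider
$$\Phi_1(z)=\max_I\Big|\int z_I(u)\,du\Big|,\qquad \Phi_2(z)=\max_I\Big(\int z_I(u)^2\,du\Big)^{1/2},$$
which correspond to Spearman's rho and to the Cramér–von Mises statistic.

For laws on $\mathbb R$ let $\rho_W(\nu,\nu')=\sup_h|\int h\,d(\nu-\nu')|$, the supremum being over all 1-Lipschitz $h$. The bounded Lipschitz distance $\rho_{BL}$ is obtained by also requiring $|h|\le1$. We write $\mathcal L$ for a law and $\mathcal L^*$ for a conditional law given the data. Put
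$$L=\log|\mathcal I|+k\log(n+1),\qquad \delta_n=(L^3/n)^{1/4}.$$
Regarding $C_I$ as a distribution function on $\mathbb R^k$, define for $t>0$
$$(\Psi_tz)(v)=z(v)-t^{-1}\{C(v+t\dot z(v))-C(v)\},\qquad r_n=\mathbb E\|\Psi_{\lambda/\sqrt n}\mathbb B_C-\Psi_{1/\sqrt n}\mathbb B_C\|.$$

**Theorem 2.2.** *Suppose that $\mathbb E\xi_1^4<\infty$. There is a constant $K$, depending only on the law of $\xi_1$, such that for all $n,d,k,\mathcal I$ and every copula $C$,*
$$\mathbb E\sup_{\Phi\in\mathcal S}\rho_W\big(\mathcal L^*\Phi(\alpha_n^{dm}),\mathcal L\Phi(\alpha_n)\big)\le Kk\delta_n+r_n.\tag{1}$$
*If $\tau=\mu$, then $r_n=0$. For $\Phi_1$ and $\Phi_2$ the bound holds with $k^{3/2}$ in place of $k$. The same bounds hold for $\alpha_n^{res}$, with $r_n=0$ and a universal constant.*

**Remark 2.3.** Exponential multipliers, Poisson multipliers with mean one and multipliers uniform on $\{0,2\}$ all satisfy $\tau=\mu$. For these, the bootstrap is uniformly consistent over all margins of a fixed order if $\log d=o(n^{1/3})$. For the full copula ($k=d$) and $\Phi\in\mathcal S$, it is uniformly consistent if $d^7\log^3n=o(n)$.

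We prepare the proof with some reductions. The constant $K$ may change from line to line, and expectations of nonmeasurable suprema are outer expectations. We may assume $L\le n$, since otherwise all three copula processes are bounded by $K\sqrt n\le K\delta_n$.

The event $\{\bar\xi_n<\mu/2\}$ has probability at most $4\lambda^2/n$. Redefining $F_n^*=F_n$ on it therefore changes the left side of (1) by at most $K/\sqrt n$. Put
$$\mathbb B_n=\sqrt n(F_n-C),\qquad \mathbb B_n^*=\lambda^{-1}\sqrt n(F_n^*-F_n).$$
With $e_i=(\xi_i-\mu)/\tau$ and $\zeta=(\mu/\bar\xi_n)\mathbb I\{\bar\xi_n\ge\mu/2\}$, we have
$$\mathbb B_n^*=\zeta\,\mathbb B_n^\circ,\qquad \mathbb B_n^\circ=n^{-1/2}\sum_ie_i(\delta_{X_i}-F_n),\qquad 0\le\zeta\le2,\qquad \mathbb E(\zeta-1)^2\le 4\lambda^2/n.\tag{2}$$
For resampling we take $\zeta=1$ and $\mathbb B_n^\circ=\mathbb B_n^*$.

Let $a=1/\lfloor\sqrt{n/L}\rfloor$. Let $\omega(z)$ be the supremum of $|z_I(v)-z_I(v')|$ over all $I$ and all $v,v'$ which differ in one coordinate only, by at most $a$. A copula is 1-Lipschitz in each argument, so for $|v-v'|_\infty\le a$,
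$$\|\Psi_tz-\Psi_tz'\|\le(k+1)\|z-z'\|,\qquad |\Psi_tz(v)-\Psi_tz(v')|\le2k\{\omega(z)+t^{-1}|v-v'|_\infty\}.\tag{3}$$

**Lemma 2.4.** *For $z=\mathbb B_n,\mathbb B_n^\circ,\mathbb B_n^*$ we have $\mathbb E\|z\|^2\le KL$ and $\mathbb E\,\omega(z)^2\le K\delta_n^2$.*

**Proof.** Let $f_1,\dots,f_n$ be independent processes such that, for each realization, the vector $(f_i(A))_{i\le n}$ takes at most $e^{4L}$ values as $A$ varies. Symmetrization and the maximal inequality for Rademacher sums give
$$\mathbb E\sup_A\Big|\sum_i\{f_i(A)-\mathbb Ef_i(A)\}\Big|^2\le KL\,\mathbb E\sup_A\sum_if_i(A)^2.\tag{4}$$
The orthants of the margins in $\mathcal I$ pick out at most $e^L$ subsets of the sample. Apply (4) to $f_i(A)=n^{-1/2}e_i\mathbb I\{X_i\in A\}$, with $e_i$ replaced by $1$ in the case of $\mathbb B_n$. This gives the first bound.

For the second bound let $A$ range over the differences of orthants occurring in $\omega$, so that $C(A)\le a$. By (4),
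$$\mathbb E\sup_An^{-1}\sum_ie_i^2\,\mathbb I\{X_i\in A\}\le a+K\sqrt{L/n}\le Ka.$$
Another application of (4) yields the bound $KLa\le K\delta_n^2$. The centering term $\sqrt n\,\bar e_nF_n$ in $\mathbb B_n^\circ$ contributes at most $K$ and $Ka$ to the two bounds. For resampling, argue conditionally on the data and use $\mathbb E\sup_AF_n(A)\le Ka$. □

Let $\Phi^\circ$ be the version of $\Phi$ in which suprema and integrals are replaced by maxima and averages over the grid $\{1/n,\dots,1\}^k$. Put
$$R=1+L^{-1/2}(\|\mathbb B_n\|+\|\mathbb B_n^*\|),\qquad \Omega=R\delta_n+\omega(\mathbb B_n)+\omega(\mathbb B_n^*).$$
Lemma 2.4 gives $\mathbb ER\Omega\le K\delta_n$. Below, $(\alpha,\mathbb B,t,G,Q)$ stands either for $(\alpha_n,\mathbb B_n,n^{-1/2},G_n,Q_n)$ or for a bootstrap process together with $(\mathbb B_n^*,\lambda n^{-1/2},G_n^*,Q_n^*)$.

**Lemma 2.5.** *Almost surely, for all $\Phi\in\mathcal S$,*
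$$|\Phi(\alpha)-\Phi^\circ(\Psi_t\mathbb B)|\le KkR\Omega,$$
*where $K$ depends only on $\lambda$. For $\Phi_1$ and $\Phi_2$ this holds with $k^{3/2}$ in place of $k$.*

**Proof.** In each coordinate, $G$ and $Q$ are within $KRa$ of the identity. The jumps of $G$ are at most $1/n+t\,\omega(\mathbb B_n^*)$, so $|G(Q(u))-u|_\infty\le K\Omega/\sqrt n$. We first show that
$$\|\alpha-(\Psi_t\mathbb B)\circ Q\|\le KkR\Omega.\tag{5}$$
For $\alpha_n$ this follows from $\alpha_n(u)=\sqrt n\{F_n(v)-C(u)\}$ and $G_n(v)=v+t\dot{\mathbb B}_n(v)$, where $v=Q_n(u)$.

For the bootstrap let $v=Q_n^*(u)$ and $v'=Q_n(u)$. Then
$$\alpha(u)=\mathbb B_n^*(v)-t^{-1}\{C(v')-C(v)\}-\lambda^{-1}\{\mathbb B_n(v')-\mathbb B_n(v)\}.$$
Both $G_n^*(v)$ and $G_n(v')$ are within $K\Omega/\sqrt n$ of $u$. Hence, in each coordinate,
$$v'=v+t\dot{\mathbb B}_n^*(v)+n^{-1/2}\{\dot{\mathbb B}_n(v)-\dot{\mathbb B}_n(v')\}+O(\Omega/\sqrt n).$$
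Since $|v-v'|_\infty\le KRa$, the increment of $\mathbb B_n$ is at most $KkR\Omega$, and that of each coordinate of $\dot{\mathbb B}_n$ is at most $KR\Omega$. This proves (5).

Next let $\kappa=n^{-1/2}\{\omega(\mathbb B_n)+\lambda\omega(\mathbb B_n^*)\}$. If $\kappa>a/2$, then $\sqrt L\le K\Omega$. In that case $\|\Psi_t\mathbb B\|$ and $\|\alpha\|$ are at most $KkR\Omega$, and the lemma follows from $|\Phi(0)-\Phi^\circ(0)|\le1/n$.

If $\kappa\le a/2$, interpolate each coordinate of $G$ linearly between the points $0,a,2a,\dots,1$. The resulting map $\tilde G$ is within $\kappa$ of $G$, and its slopes differ from one by at most $\kappa/a\le1/2$. It is therefore a bijection of the cube whose inverse $\tilde Q$ is within $2\kappa$ of $Q$. By (3), inequality (5) remains true with $\tilde Q$ in place of $Q$.

For $\Phi\in\mathcal S$, removing $\tilde Q$ changes the statistic by at most
$$(1+\|\Psi_t\mathbb B\|)KRa\le KkR^2L/\sqrt n\le KkR\Omega.$$
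For $\Phi_1$ and $\Phi_2$ we substitute $u=\tilde G(v)$. The Jacobian $J$ is a product of probability densities, so
$$\int(\sqrt J-1)^2\le k\kappa^2/a^2\le Kk\Omega^2/L.$$
Both statistics thus change by at most $K\|\Psi_t\mathbb B\|\,\Omega\sqrt{k/L}\le Kk^{3/2}R\Omega$. Finally, by (3), passing to the grid costs at most $KkR\Omega$. □

**Lemma 2.6.** *Let $S=n^{-1/2}\sum_iV_i$, where the $V_i$ are independent centered processes with $\mathbb E\|V_i\|^4\le K$. Let $D$ be the largest absolute difference between the covariances of $S$ and $\mathbb B_C$ on the grid. Then, for all $t>0$ and $\Phi\in\mathcal S\cup\{\Phi_1,\Phi_2\}$,*
$$\rho_W\big(\mathcal L\Phi^\circ(\Psi_tS),\mathcal L\Phi^\circ(\Psi_t\mathbb B_C)\big)\le Kk(\delta_n+\sqrt{LD}).$$

**Proof.** Identify a process $z$ with the list of all $(z_I(v),\dot z_I(v))$, $v$ in the grid. This is a vector of dimension at most $e^{2L}$. Let $B$ be the vector belonging to $\mathbb B_C$, and let $\Sigma$ be its covariance matrix. For a smooth function $f$ write
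$$|f|_r=\sup_x\sum_{i_1,\dots,i_r}|\partial_{i_1}\cdots\partial_{i_r}f(x)|.$$
Let $h$ be 1-Lipschitz and $s>0$. We construct a function $H$ within $Kks$ of $h\circ\Phi^\circ\circ\Psi_t$ such that
$$|H|_r\le Kk(L/s)^{r-1},\qquad 1\le r\le4.\tag{6}$$

Each value of $\Psi_tz$ depends on $k+1$ coordinates and is 1-Lipschitz in each. Convolution with a Gaussian kernel of standard deviation $s$ changes it by at most $(k+1)s$. The result satisfies (6), because $k\le2L$.

Put $\beta=L/(ks)$. Each remaining operation can be replaced, with error at most $Kks$, by a function $g$ with $|g|_r\le K\beta^{r-1}$:

- The scalar functions $h$, $\varphi_I(v,\cdot)$ and $|\cdot|$ are convolved with a Gaussian kernel of standard deviation $ks$.
- The maximum is replaced by $\beta^{-1}\log\sum_ie^{\beta y_i}$.
- Averages are left unchanged, and the root mean square of $N$ values is replaced by $(k^2s^2+N^{-1}\sum_iy_i^2)^{1/2}$.

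By the chain rule, composition with such a function preserves (6). This gives $H$.

The function $f(x)=\int_0^1\{\mathbb EH(\sqrt y\,x+\sqrt{1-y}\,B)-\mathbb EH(B)\}\frac{dy}{2y}$ satisfies $|f|_r\le|H|_r$ and Stein's equation
$$H(x)-\mathbb EH(B)=x\cdot\nabla f(x)-\langle\Sigma,\nabla^2f(x)\rangle.$$
Let $V_i'$ be independent copies of the $V_i$, and put $Y_i=(V_i-V_i')/\sqrt n$. Then $(S,Y_i)$ and $(S-Y_i,-Y_i)$ have the same law. Using this symmetry, the trapezoidal rule, and the symmetry again, we get
$$\begin{aligned}\mathbb E\,S\cdot\nabla f(S)&=\tfrac12\sum_i\mathbb E\,Y_i\cdot\{\nabla f(S)-\nabla f(S-Y_i)\}\\&=\mathbb E\Big\langle\tfrac12\sum_iY_iY_i^\top,\nabla^2f(S)\Big\rangle+O(|f|_4/n).\end{aligned}$$
The matrix $\frac12\sum_iY_iY_i^\top$ has mean $\mathrm{Cov}(S)$. By (4), its expected largest entrywise distance from $\Sigma$ is at most $D+K\sqrt{L/n}$. The distance in the lemma is therefore at most
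$$Kk\Big\{s+\frac{LD+\delta_n^2}{s}+\frac{\delta_n^4}{s^3}\Big\}.$$
Choose $s=\delta_n+\sqrt{LD}$. □

**Proof of Theorem 2.2.** Apply Lemma 2.6 to $\mathbb B_n$, for which $D=0$. Together with Lemma 2.5 this gives
$$\sup_{\Phi\in\mathcal S}\rho_W\big(\mathcal L\Phi(\alpha_n),\mathcal L\Phi^\circ(\Psi_{1/\sqrt n}\mathbb B_C)\big)\le Kk\delta_n.\tag{7}$$
Conditionally on the data, Lemma 2.6 also applies to $\mathbb B_n^\circ$, for both bootstrap schemes. Its covariances are sample covariances of indicators, so $\mathbb ED\le K\sqrt{L/n}$ by (4), and hence $\mathbb E\sqrt{LD}\le K\delta_n$. By (2) and (3), replacing $\mathbb B_n^\circ$ by $\mathbb B_n^*$ costs at most $Kk\sqrt{L/n}$ in expectation. Lemma 2.5 now yields
$$\mathbb E\sup_{\Phi\in\mathcal S}\rho_W\big(\mathcal L^*\Phi(\alpha_n^{dm}),\mathcal L\Phi^\circ(\Psi_{\lambda/\sqrt n}\mathbb B_C)\big)\le Kk\delta_n,\tag{8}$$
and likewise for $\alpha_n^{res}$. The two approximating laws in (7) and (8) are at distance at most $r_n$. For $\Phi_1$ and $\Phi_2$ only the power of $k$ in Lemma 2.5 changes. □

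**Remark 2.7.** The proof also gives back the bootstrap assertion of Theorem 2.1, even for multipliers with only a finite variance. Let $d=k$ be fixed. Choose bounded standardized functions $\tilde e_i$ of $e_i$ with $\mathbb E(e_i-\tilde e_i)^2\le\varepsilon^2$. By the maximal inequality for VC classes [van der Vaart and Wellner (1996), Theorem 2.14.1], using $\tilde e_i$ in $\mathbb B_n^\circ$ changes this process by at most $K_d\varepsilon$ in root mean square. The constant in Lemma 2.5 depends only on $\lambda$, so the left side of (1) is at most $r_n+o(1)$.

Under the smoothness condition of Theorem 2.1, $\Psi_t\mathbb B_C\to\mathbb G_C$ uniformly as $t\to0$, and $r_n\to0$ by dominated convergence. For finitely many Lipschitz functions $g_i$, the functional $\max_i(\|z-g_i\|-c_i)$ is a multiple of an element of $\mathcal S$. These functionals describe the finite intersections of balls with Lipschitz centers. Such sets determine weak convergence to a process with continuous paths.

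## 3 Optimality of the rate

In this section $k=2$ and $\mathcal I$ consists of all pairs. Let $\nu_C$ be the law of $\|\alpha_n\|$ when the copula is $C$.

**Theorem 3.1.** *There are universal constants $c,K_0>0$ with the following property. If $n\ge K_0$ and $d\ge n^{K_0}$, then every estimator $\hat\nu=\hat\nu(X_1,\dots,X_n)$ of a law on $\mathbb R$ satisfies*
$$\sup_C\mathbb E_C\,\rho_{BL}(\hat\nu,\nu_C)\ge c\min\Big\{\Big(\frac{\log^3d}{n}\Big)^{1/4},1\Big\},$$
*where the supremum is over all $d$-variate copulas.*

Since $\rho_{BL}\le\min(\rho_W,2)$, Theorem 2.2 shows that the direct multiplier bootstrap with $\tau=\mu$ and $\mathbb E\xi_1^4<\infty$ attains this rate. It is thus uniformly consistent for $\nu_C$ if $\log d=o(n^{1/3})$, and otherwise no procedure is.

The proof uses Le Cam's comparison of one law with a mixture [see e.g. Tsybakov (2009)]. The value $C_n(u)$ is sensitive to the ordering of the observations near $Q_n(u)$, while $C(u)$ is sensitive to the distribution near $u$. If these points are well separated, a hidden perturbation near $u$ changes $C(u)$ and leaves $C_n(u)$ unchanged.

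**Proof.** It suffices to prove the bound, with a universal $c$, for all large $n$ along any sequence with $n\to\infty$ and $\log d/\log n\to\infty$. The existence of $K_0$ then follows by contradiction. Put
$$m=\big\lfloor\min(d,e^{n^{1/3}})^{1/8}\big\rfloor,\qquad \ell=\log m.$$
Then $\ell/\log n\to\infty$ and $\ell\le n^{1/3}$.

*Step 1: a base model.* Fix a twice continuously differentiable $\phi$ on $[0,1]$ with $\phi(x)=x$ for $x\le3/4$ and $\phi(1)=0$. Let $Z$ be uniform on $\{-1,1\}$. Given $Z$, let $U_1,\dots,U_m$ be independent with distribution function $F_Z(x)=x+\theta Z\phi(x)$, where $\theta>0$ is small. Every pair has the copula
$$C^0(u)=u_1u_2+\theta^2\phi(u_1)\phi(u_2).$$
Let $M$ be the value of $\|\alpha_n\|$ in this model. We claim that, for suitable constants $\theta,c_0>0$ and with probability tending to one, $M\ge2c_0\sqrt\ell$ and, for all $j\ne l$ and all $u$,
$$|\alpha_{n,jl}(u)|\ge M-c_0\sqrt\ell\ \Longrightarrow\ u\in[0.3,0.7]^2\ \text{ and }\ \min_{i=1,2}|u_i-v_i|\ge c_0\sqrt{\ell/n},\tag{9}$$
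where $v=Q_n(u)$.

Let $J_1=\mathbb I\{U_j\le v_1\}$, $J_2=\mathbb I\{U_l\le v_2\}$ and $g_v=J_1J_2-\partial_1C^0(v)J_1-\partial_2C^0(v)J_2$. Write $\mathbb B_ng$ for the empirical process evaluated at a function $g$. By Taylor's formula and Lemma 2.4, uniformly in $j,l,u$,
$$\alpha_{n,jl}(u)=\mathbb B_ng_v+o_P(1),\qquad \sqrt n(u_i-v_i)=\mathbb B_nJ_i+o(1).$$
With $\varepsilon_i=J_i-F_Z(v_i)$ we have the orthogonal decomposition
$$g_v=\mathbb E(g_v\mid Z)+\varepsilon_1\{F_Z(v_2)-\partial_1C^0(v)\}+\varepsilon_2\{F_Z(v_1)-\partial_2C^0(v)\}+\varepsilon_1\varepsilon_2.\tag{10}$$
Let $\sigma_1,\sigma_2,\sigma_3$ be the standard deviations of the last three terms. Put $s^2(g)=\mathbb E\,\mathrm{Var}(g\mid Z)$ and $s_0=\max_vs(g_v)$.

As $\theta\to0$, uniformly in $v$, we have $\sigma_1,\sigma_2\to0$ and $s^2(g_v)\to v_1(1-v_1)v_2(1-v_2)$. This limit is $1/16$ at the center and at most $1/18$ outside $\Gamma=[1/3,2/3]^2$. Fix $\theta$ so small that $\sigma_1,\sigma_2<s_0/2$ and $\sup_{v\notin\Gamma}s(g_v)<s_0$.

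The identity $(1+\theta Z)(Z-\theta)=(1-\theta^2)Z$ gives
$$\mathbb E\,\mathrm{Cov}(g_v,J_1\mid Z)=-\theta^2(1-\theta^2)v_1^2v_2,\qquad v\in\Gamma,$$
and a symmetric formula for $J_2$. Hence there are $\kappa\in(0,1)$ and $s_1<s_0$ such that $s(g_v+\kappa J_i)\le s_1$ on $\Gamma$, and $s(g_v)\le s_1$ outside $\Gamma$.

For any of these functions $g$, the conditional mean is affine in $Z$ with bounded slope, so it contributes $O_P(1)$ to $\mathbb B_ng$, uniformly. To the remainder apply Bernstein's inequality and a union bound over the $e^{(2+o(1))\ell}$ combinations of pairs and grid points. Lemma 2.4 controls the points off the grid. Uniformly over these functions we obtain
$$|\mathbb B_ng|\le(2s_1+o_P(1))\sqrt\ell.\tag{11}$$

To bound $M$ from below we use (7), whose right side is $O(1)$ here. Take a grid point $v$ with $s(g_v)\to s_0$. By (10), the values of $\Psi_{1/\sqrt n}\mathbb B_C$ at $v$ for the pairs $j\le m/2<l$ can be represented as
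$$\sigma_1N_j+\sigma_2N_l+\sigma_3N_{jl}+O_P(1),$$
with independent standard normal variables and a uniform remainder. There are $m^{1-2\sigma_1^2/s_0^2+o_P(1)}$ indices $j$ with $N_j\ge2\sigma_1\sqrt\ell/s_0$, and similarly for $l$. Among the pairs of such indices, the largest $N_{jl}$ is $(2\sigma_3/s_0+o_P(1))\sqrt\ell$. Since $\sigma_1^2+\sigma_2^2+\sigma_3^2\to s_0^2$, we get $M\ge(2s_0-o_P(1))\sqrt\ell$.

Now take $c_0=(s_0-s_1)/2$. By (11), the premise of (9) forces $v\in\Gamma$ and $|\mathbb B_nJ_i|\ge(3c_0-o_P(1))\sqrt\ell$. As $|u-v|_\infty=o_P(1)$ uniformly, the claim follows.

*Step 2: the null model and the alternatives.* Let $h=(c_0/20)\sqrt{\ell/n}$. Let $\mathcal A$ be the set of intervals $((i-1)h,(i+1)h]$ contained in $(0,3/4]$. For $j\le m$, $A\in\mathcal A$ and $r\le2m^3$, let $V_{jAr}$ be uniform on $A$ and independent of everything else.

Let $\pi$ be a set of at most two pairs $(A,r)$ with disjoint intervals. Define
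$$U_{j\pi}=\begin{cases}V_{jAr}&\text{if }U_j\in A\text{ for some }(A,r)\in\pi,\\U_j&\text{otherwise.}\end{cases}$$
The number of these variables is at most $m(1+2m^3|\mathcal A|)^2\le d$. We fill up to dimension $d$ with copies of $U_1$ and call the resulting law $C^{\rm null}$. Given $Z$, the density of $U_j$ is constant on $(0,3/4]$, so $U_{j\pi}$ also has distribution function $F_Z$. Thus $C^{\rm null}$ is a copula, and every pair with $j\ne l$ has the copula $C^0$.

Let $\Lambda_A(x)$ be the distance from $x$ to the complement of $A$, and put $\gamma=\frac14\sqrt{\ell/(nh)}$, which tends to zero. An alternative $\vartheta$ specifies, for each $(j,A)$, two indices $r^+\le m^3<r^-$. Under $\vartheta$ the variables $U_j,V_{jAr}$ remain conditionally independent given $Z$, but $V_{jAr^\pm}$ has the conditional density
$$(2h)^{-1}\{1\pm\gamma(Z-\theta)\Lambda_A'(x)\},\qquad x\in A.$$
The conditional distribution function of $U_{j\pi}$ is then $x+Z\phi_{j\pi}(x)$. Here $\phi_{j\pi}$ equals $\theta\phi$ plus a term $\pm\gamma(1-\theta^2)\Lambda_A$ for each pair $(A,r^\pm)$ in $\pi$. So we obtain a copula $C^\vartheta$, whose bivariate margins for $j\ne l$ are
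$$u_1u_2+\phi_{j\pi}(u_1)\phi_{l\pi'}(u_2).\tag{12}$$

*Step 3: the models cannot be distinguished.* Let $P_0$ be the law of the sample in the null model, and let $\bar P$ be the uniform mixture of its laws under the alternatives. We allow the statistician to see $Z$, all $U_j$, and those $V_{jAr}$ for which $U_j\in A$. The variables $(Z_i,U_{ij})$ have the same law in all models.

By Chernoff's bound, except on an event of probability at most $m|\mathcal A|e^{-2nh/3}=o(1/n)$,
$$\#\{i:U_{ij}\in A\}\le4nh\quad\text{for all }j,A.\tag{13}$$
Condition on values of $(Z_i,U_{ij})$ satisfying (13). The likelihood ratio $d\bar P/dP_0$ is a product of $2m|\mathcal A|$ independent factors. Each factor is an average of $m^3$ independent terms with mean one and second moment at most $(1+4\gamma^2)^{4nh}\le m$. The likelihood ratio therefore has second moment at most $(1+m^{-2})^{2m|\mathcal A|}$. Since $m$ grows faster than any power of $n$,
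$$\|\bar P-P_0\|_{TV}=o(1/n).\tag{14}$$

*Step 4: the statistics differ.* For the same data put
$$T^0=\sqrt n\|C_n-C^{\rm null}\|,\qquad T^\vartheta=\sqrt n\|C_n-C^\vartheta\|,\qquad \Delta=\sqrt n\,\gamma h.$$
Then $\Delta\le1$, and $\Delta$ is a constant multiple of $(\ell^3/n)^{1/4}$. A pair of coordinates involves at most four perturbed variables, so its law changes by at most $K\gamma h$ in total variation. Hence $|T^\vartheta-T^0|\le K\Delta$ always. We show that, on the event of Step 1 and (13),
$$T^\vartheta\ge T^0+c_1\Delta\quad\text{for every }\vartheta,\tag{15}$$
with a universal $c_1\in(0,1)$.

Consider the set of the $\lceil nu_1\rceil$ lowest observations in coordinate $(j,\pi)$, and let $v_1$ be the empirical $u_1$-quantile of $U_j$. Redrawing the observations in an interval only permutes their ranks. So this set depends on $\pi$ only through the pair $(A,r)\in\pi$ with $v_1\in A$, if there is one.

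By (13), every bivariate empirical copula is thus within $8h$ of that of the underlying base coordinates. If $j=l$, the null copula is within $4h$ of $\min(u_1,u_2)$, so such a pair contributes less than $c_0\sqrt\ell$ to $T^0$. Also $T^0\ge M\ge2c_0\sqrt\ell$.

Choose a pair $(j,\pi),(l,\pi')$ and a point $u$ at which $T^0$ is attained up to $1/n$. Then $j\ne l$, and the premise of (9) holds. Thus $u\in[0.3,0.7]^2$ and $|u_i-v_i|\ge20h$.

Delete from $\pi$ the entries whose intervals do not contain $v_1$, and from $\pi'$ those whose intervals do not contain $v_2$. Then add to $\pi$ the entry $(A,r^+)$ or $(A,r^-)$, where the center of $A$ is within $h/2$ of $u_1$. This interval does not contain $v_1$ and is disjoint from any interval left in $\pi$. The empirical copula at $u$ is therefore unchanged. By (12), the copula of the new pair under $\vartheta$ has the value
$$C^0(u)\pm\gamma(1-\theta^2)\Lambda_A(u_1)\,\theta u_2.$$
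Since $\Lambda_A(u_1)\ge h/2$, one of the two signs gives (15).

*Step 5: conclusion.* Changing one observation changes $T^0$ by at most $2/\sqrt n$. The Efron–Stein inequality gives $\mathrm{Var}_0(T^0)\le1$, so $P_0(|T^0-\mathbb E_0T^0|\le2)\ge3/4$. Let
$$g(x)=\tfrac13\max\{-3,\min(x-\mathbb E_0T^0,3)\},\qquad \underline T=\min_\vartheta T^\vartheta.$$
Step 4 yields $\mathbb E_0\{g(\underline T)-g(T^0)\}\ge(c_1/4-o(1))\Delta$.

By (14), the average of $\int g\,d\nu_{C^\vartheta}$ over $\vartheta$ exceeds $\int g\,d\nu_{C^{\rm null}}$ by at least $(c_1/4-o(1))\Delta$. Again by (14), the expectations of $\int g\,d\hat\nu$ under $\bar P$ and $P_0$ differ by $o(1/n)$. The function $g$ is bounded by one and 1-Lipschitz, so the largest risk is at least $(c_1/8-o(1))\Delta$. This proves the theorem. □

## 4 Critical values

Throughout this section we assume $\tau=\mu$ and $\mathbb E\xi_1^4<\infty$. The results also hold for $\alpha_n^{res}$. Let $H_n$ be the distribution function of $\Phi(\alpha_n)$, and let $H_n^*$ be the conditional distribution function of $\Phi(\alpha_n^{dm})$. For a level $\gamma\in(0,1)$ let $q_n$ be the $(1-\gamma)$-quantile of $H_n^*$.

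**Corollary 4.1.** *For every copula, every $\Phi\in\mathcal S$ and every $\varepsilon>0$,*
$$P\{\Phi(\alpha_n)\le q_n-\varepsilon\}-K\sqrt{k\delta_n/\varepsilon}\ \le\ 1-\gamma\ \le\ P\{\Phi(\alpha_n)\le q_n+\varepsilon\}+K\sqrt{k\delta_n/\varepsilon}.$$

**Proof.** Put $\eta=\sqrt{k\delta_n/\varepsilon}$. By Theorem 2.2 and Markov's inequality, $\rho_W(H_n^*,H_n)\le\eta\varepsilon/2$ except with probability $K\eta$. On this event
$$H_n(x-\varepsilon/2)-\eta\le H_n^*(x)\le H_n(x+\varepsilon/2)+\eta\quad\text{for all }x.$$
Hence $H_n(q_n+\varepsilon)\ge1-\gamma-\eta$ and $H_n(q_n-\varepsilon)\le1-\gamma+\eta$. Comparison with the deterministic quantiles of $H_n$ gives the assertion. □

For fixed $k$ and $\log d=o(n^{1/3})$, take $\Phi=\|\cdot\|$. The bands $C_{n,I}\pm(q_n+\delta_n^{1/2})/\sqrt n$ then have simultaneous asymptotic coverage at least $1-\gamma$, uniformly over all copulas.

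To remove the correction $\delta_n^{1/2}$ and obtain exact coverage, we must exclude degenerate cases. For example, $\|\alpha_n\|$ is constant for the comonotone copula. The next result shows that continuity of the partial derivatives is not needed for this.

**Theorem 4.2.** *Let $k=2$ and $\Phi(z)=\|\chi z\|$, where $\chi\ge0$ is a fixed Lipschitz function on $[0,1]^2$ with $\chi(\frac12,\frac12)>0$. Let $C$ and $\mathcal I$ depend on $n$, with $\log d=o(n^{1/7})$. Suppose that, for fixed $\epsilon,\epsilon'>0$, one of the following conditions holds.*

*(a) Every $C_I$ has a density with values in $[\epsilon,1/\epsilon]$.*

*(b) The weight $\chi$ vanishes outside $[\epsilon,1-\epsilon]^2$, and every $C_I$ gives mass at least $\epsilon'$ to each of the four corner squares of side $\epsilon$.*

*Then $\mathbb E\sup_x|H_n^*(x)-H_n(x)|\to0$ and $P\{\Phi(\alpha_n)\le q_n\}\to1-\gamma$.*

Condition (a) covers the unweighted statistic and allows discontinuous densities. Condition (b) allows unbounded densities and singular components. We do not claim that the exponent $1/7$ is optimal.

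**Proof.** Constants may now depend on $\chi,\epsilon,\epsilon'$. Put $t=n^{-1/2}$ and $T=\Phi^\circ(\Psi_t\mathbb B_C)$. Since $L\delta_n\to0$, we can choose $\varepsilon_n$ with $\delta_n/\varepsilon_n\to0$ and $L\varepsilon_n\to0$. We shall prove that
$$\sup_xP(x\le T\le x+\varepsilon_n)\to0.\tag{16}$$
By (7) and (8), both $H_n$ and $H_n^*$ are then uniformly close in probability to the distribution function of $T$, whose largest jump tends to zero. Both assertions follow.

*Step 1: quadrants.* A grid point $v$ with $\chi(v)>0$ divides the square into four quadrants. Let $A_1$ be one of smallest area, $A_4$ the opposite one, and $A_2,A_3$ the others. Put $p_i=C_I(A_i)$. In both cases,
$$p_1\le K\min(p_2,p_3),\qquad p_4\ge1/K.$$
If $p_1>0$, the vector $(\mathbb B_C(A_i)/\sqrt{p_i})_{i\le3}$ has covariance matrix $(\mathbb I\{i=j\}-\sqrt{p_ip_j})_{i,j\le3}$, whose eigenvalues lie in $[p_4,1]$.

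At a grid point nearest the center all $p_i$ are bounded below. There, the conditional variance of $\mathbb B_C(v)$ given $\dot{\mathbb B}_C(v)$ is at least $1/K$. Therefore $P(T\le x_0)\le Kx_0$, and it suffices to prove (16) for $x\ge x_0$, with $x_0>0$ fixed.

Let $E$ be the event that $|\mathbb B_C(A_i)|\le3\sqrt{p_iL}$ for all pairs, grid points and quadrants. A union bound gives $P(E)\to1$. On $E$ we have
$$|\Psi_t\mathbb B_C(v)|\le K\sqrt{p_1L}+KL/\sqrt n\quad\text{whenever }\chi(v)>0.\tag{17}$$
In case (b) this is immediate, since $p_1\ge\epsilon'$.

In case (a) write $b=\dot{\mathbb B}_C(v)$, $x_j=\min(v_j,1-v_j)$ and $\iota_j=\mathbb I\{v_j>1/2\}$. Then $|b_j|\le K\sqrt{x_jL}$, and
$$\Psi_t\mathbb B_C(v)=\pm\mathbb B_C(A_1)-(c_1-\iota_2)b_1-(c_2-\iota_1)b_2,$$
where $c_1,c_2\in[0,1]$ are the difference quotients of $C_I$ obtained by moving the two arguments in turn. If $t|b_1|\le x_1$, the density bound gives $|c_1-\iota_2|\le Kx_2$. If $t|b_2|\le x_2$, it gives $|c_2-\iota_1|\le K(x_1+t|b_1|)$. If instead $t|b_j|>x_j$, then $|b_j|\le KtL$. Since $x_1x_2\le Kp_1$, this proves (17).

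Consequently, on $E\cap\{T\ge x_0\}$ and for large $n$, a maximizing pair and grid point satisfy
$$\chi(v)\sqrt{p_1}\ge x_0/(K\sqrt L).\tag{18}$$

*Step 2: leaving a short interval.* Let $(\mathbb B^s)_{s\in\mathbb R}$ be the stationary Ornstein–Uhlenbeck process on the grid with $\mathbb B^0=\mathbb B_C$. For $s\ge0$,
$$\mathbb B^s=e^{-s}\{\mathbb B^0+\mathbb W(e^{2s}-1)\},$$
where $\mathbb W$ is an independent Brownian motion whose covariance at time one is that of $\mathbb B_C$. Put $T^s=\Phi^\circ(\Psi_t\mathbb B^s)$.

Condition on $\mathbb B^0$, assume that $E\cap\{T\ge x_0\}$ occurs, and fix a maximizer. Let $D_i^s=\mathbb B^s(A_i)-\mathbb B^0(A_i)$, so that $\sum_iD_i^s=0$. For $r\le1/L$ and $s\in[r,2r]$, the drift part of $D_i^s$ has absolute value at most $6\sqrt{rp_i}$. Moreover, $(e^{2s}-1)/r\in[2,5]$ and $e^{-s}\ge0.9$ for large $n$.

Fix a large constant $K_1$. By the eigenvalue bounds of Step 1, the process $(\mathbb W(ry)(A_i)/\sqrt{rp_i})_{i\le3}$ stays within $1/2$ of $(10,-K_1,-K_1)$ for all $y\in[2,5]$ with probability at least a constant $c>0$. On this event, for all $s\in[r,2r]$,
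$$\sqrt{rp_1}\le D_1^s\le17\sqrt{rp_1},\qquad D_2^s,D_3^s\le-10\sqrt{rp_1},\qquad D_4^s\ge\sqrt{rp_1}.$$
The event with all signs reversed has the same probability.

The difference quotients of $C_I$ lie in $[0,1]$. Therefore $\Psi_t\mathbb B^s(v)-\Psi_t\mathbb B^0(v)$ is a convex combination of $D_1^s,-D_2^s,-D_3^s,D_4^s$, multiplied by a sign depending only on $v$. Choose the event that increases $|\Psi_t\mathbb B^0(v)|$. By (18), with conditional probability at least $c$,
$$T^s\ge T^0+\frac{x_0}{K}\sqrt{r/L}\quad\text{for all }s\in[r,2r].\tag{19}$$

*Step 3: counting time scales.* Let $\mathcal R_n$ be the set of powers of two $r\le1/L$ for which the increase in (19) exceeds $\varepsilon_n$. Since $L\varepsilon_n\to0$, we have $|\mathcal R_n|\to\infty$.

Fix $x\ge x_0$. Let $\sigma_s$ be the time elapsed at time $s$ since the last visit of $(T^{s'})_{s'\le s}$ to $[x,x+\varepsilon_n]$. If $T^0$ lies in this interval and (19) holds, then $\sigma_{2r}\in(r,2r]$. By stationarity,
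$$c\,P\big(E\cap\{x\le T\le x+\varepsilon_n\}\big)\le P(r<\sigma_0\le2r),\qquad r\in\mathcal R_n.$$
The events on the right are disjoint. Summing over $r$ gives
$$P(x\le T\le x+\varepsilon_n)\le P(E^c)+\frac1{c\,|\mathcal R_n|},$$
uniformly in $x\ge x_0$. This proves (16) and the theorem. □
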